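\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathsf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\title{The Exact Relation between Metric Entropy and Minimax Risk with an Application to Pinsker Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the first-order relation, constants included, between the metric entropy of an arbitrary compact subset of $\ell^2$ and its minimax risk in Gaussian white noise. The two quantities obey two dimension-free inequalities, one classical and one new. There is no further relation: under a logarithmic growth condition, every pair of functions satisfying both inequalities is, to first order, the entropy and the risk of some compact set. As an application, for sets with entropy $\sim c\,\eps^{-b}$, we find the exact interval of constants $P$ for which the risk can be $\sim P(2c\sigma^2)^{2/(b+2)}$. Convex sets fill this interval if and only if $b\geq2$. We also prove that the entropy determines the leading term of the risk exactly when it is rapidly varying, and that among convex sets it also does so when it is polylogarithmic.
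\end{abstract}

\section{Introduction}

The difficulty of estimating an unknown element of a set depends on the size of that set. Since the work of Le Cam \cite{lecam} and Birg\'e \cite{birge}, size has been measured by metric entropy. Under suitable regularity, the minimax risk $R_\sigma(K)$ at noise level $\sigma$ has the order of the solution $\eps^2$ of $\eps^2=\sigma^2H(\eps;K)$, where $H(\eps;K)$ is the metric entropy of $K$; see \cite{yb}. This principle gives rates of convergence. Exact constants, of which Pinsker's \cite{pinsker} is the model, have been found by methods specific to each set.

For ellipsoids the two subjects meet. Donoho \cite{donoho} pointed out that the sharp entropy and the sharp risk of an ellipsoid come from parallel calculations, and Allard \cite[Theorem~7]{allard} turned the parallel into a formula. If the number of semi-axes of the ellipsoid $\mathcal E$ above $\eps$ is regularly varying with index $b\in(0,\infty)$ as a function of $1/\eps$, then
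\begin{equation}\label{eq:allard}
R_\sigma(\mathcal E)\sim\inf_{\eps>0}\left\{\frac{2b\,\sigma^2}{(b+1)(b+2)}\,H(\eps;\mathcal E)+\eps^2\right\},\quad\text{as }\sigma\to0.
\end{equation}
There are companion formulas for $b=0$ and $b=\infty$, and applications to pseudodifferential operators in \cite{ab}. The right-hand side of \eqref{eq:allard} makes sense for any set whose entropy is regularly varying. Does the formula extend beyond ellipsoids? If not, which constants are possible? More generally, which pairs of functions are the metric entropy and the minimax risk of one and the same set?

This paper answers these questions. Section~\ref{sec:ineq} gives two inequalities valid for every compact set. Section~\ref{sec:pairs} contains the main result, Theorem~\ref{thm:main}, which says that these inequalities characterize the possible pairs. Section~\ref{sec:pinsker} deduces that, for sets with $H(\eps;K)\sim c\,\eps^{-b}$, the possible limits of $R_\sigma(K)/(2c\sigma^2)^{2/(b+2)}$ form exactly the interval
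\[
\left[\left(\frac{b}{b+2}\right)^{\frac{2}{b+2}},\ \frac{b+2}{b}\left(\frac b2\right)^{\frac{2}{b+2}}\right],
\]
and that convexity restricts these limits if and only if $b<2$. Thus no formula of the type \eqref{eq:allard} holds for general sets. Section~\ref{sec:rigid} shows that such formulas do exist at the two ends of the scale. Appendix~\ref{app:table} lists examples, and Appendices~\ref{app:proofs} and~\ref{app:aux} contain the full proofs.

\paragraph{Notation and terminology.}
The norm of $\ell^2$ is $\|\cdot\|$, and $B(x,\eps)$ is the closed ball of center $x$ and radius $\eps$. Throughout, $K$ is a compact subset of $\ell^2$ with at least two points. We write $\ln_+=\max\{\ln,0\}$, and $f\sim g$ if $f/g\to1$. The limits are $\eps\to0$, $D\to0$, $\sigma\to0$, or $t\to\infty$, according to the variable. For non-increasing $f$ and $g$, we write $f\approx g$ if, for every $\lambda>1$, eventually
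\[
f(\lambda x)\leq\lambda g(x)\quad\text{and}\quad g(\lambda x)\leq\lambda f(x).
\]
This is equality up to factors $1+o(1)$ in the value and in the argument, which allows for jumps. It coincides with $f\sim g$ when $g$ is regularly varying. We refer to \cite{bgt} for regular variation. Constants denoted by $C$ may change from line to line.

\section{Two Inequalities for Arbitrary Compact Sets}\label{sec:ineq}

Since constants matter here, we fix the conventions, which are those of \cite{allard}.

\begin{definition}
The metric entropy $H(\eps;K)$ is the natural logarithm of the least number of closed balls of radius $\eps$, with centers anywhere in $\ell^2$, that cover $K$. The minimax risk is
\[
R_\sigma(K)\coloneqq\inf_{\hat x}\,\sup_{x\in K}\,\E\|\hat x(x+\sigma\xi)-x\|^2,
\]
where $\xi$ is a sequence of independent standard normal variables and $\hat x$ ranges over all measurable maps into $\ell^2$.
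\end{definition}

\noindent
The results are simplest in terms of the squared radius $D=\eps^2$ and the precision $t=1/(2\sigma^2)$. We therefore work with the non-increasing functions
\[
h_K(D)\coloneqq H(\sqrt D;K)\quad\text{and}\quad r_K(t)\coloneqq R_{1/\sqrt{2t}}(K).
\]

\begin{theorem}\label{thm:ineq}
For every $\lambda>1$ there is a constant $C_\lambda$, depending only on $\lambda$, such that for all $K$ and all $t,D>0$,
\begin{align}
t\,r_K(t)&\leq h_K(D)+tD,\label{eq:first}\\
h_K\big(\lambda\,r_K(t)\big)&\leq h_K(D)+\lambda\int_0^t\min\{D,r_K(u)\}\,du+C_\lambda.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
Both inequalities use the fact that mutual information is the integral of the Bayes risk \cite{gsv}. For \eqref{eq:second}, we apply a nearly minimax estimator to a sample from the capacity-achieving mixture. By reverse hypercontractivity, the law of the result gives enough mass to every ball of squared radius slightly above $r_K(t)$ centered in the set. A dimension-free rounding argument turns this law into a covering. See Appendix~\ref{app:ineq}.
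\end{proof}

\noindent
Inequality \eqref{eq:second} bounds the cost of refining a description of $K$ from squared accuracy $D$ to squared accuracy about $r_K(t)$. The cost is essentially at most the area under the risk curve, cut off at height $D$.

We close the section with earlier work. Inequality \eqref{eq:first} is the Gaussian form of the upper bound of Yang and Barron \cite{yb}, and we claim no novelty for it. Bounding the integral in \eqref{eq:second} by $tD$ gives their lower bound, without the constant factors lost in passing through packings and Fano's inequality. This weaker form does not suffice for the characterization below. Up to constant factors, entropy is related to mutual information in \cite{ho,mourtada}, and local entropy to the risk of convex sets in \cite{neykov}. Integrals of the risk over the noise level are compared with the Gaussian width in \cite{pz,zadik}. The second of these papers combines the formula of \cite{gsv} with a rate-distortion bound for a fixed prior, which is an average-case relative of \eqref{eq:second}. The use of reverse hypercontractivity in converse bounds is due to Liu, van Handel, and Verd\'u \cite{lhv}.

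\section{The Possible Pairs of Entropy and Risk}\label{sec:pairs}

We now start from two functions $h$ and $r$ and ask whether they come from a set. We exclude the nearly parametric range by the following assumption.

\begin{quote}
\textbf{Growth Condition (GC).} The functions $h\colon(0,\infty)\to[0,\infty)$ and $r\colon(0,\infty)\to(0,\infty)$ are non-increasing, $r$ is bounded and tends to zero, and
\[
\frac{h(D)}{\ln(1/D)}\to\infty\ \text{ as }D\to0,\qquad\frac{t\,r(t)}{\ln t}\to\infty\ \text{ as }t\to\infty.
\]
\end{quote}

\noindent
No continuity, regular variation, or upper bound on the growth of $h$ is required. A second assumption is used only to construct convex sets.

\begin{quote}
\textbf{Convexity Condition (CC).} The function $D\,h(D)$ is non-increasing, and $\sqrt t\,r(t)$ is non-decreasing.
\end{quote}

\noindent
Corresponding to the right-hand sides in Theorem~\ref{thm:ineq}, define
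\begin{equation}\label{eq:FG}
F(t)\coloneqq\inf_{D>0}\{h(D)+tD\},\qquad
G(t)\coloneqq\inf_{D>0}\left\{h(D)+\int_0^t\min\{D,r(u)\}\,du\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $(h,r)$ satisfy (GC). There is a compact set $K\subset\ell^2$ with $h_K\approx h$ and $r_K\approx r$ if and only if
\begin{equation}\label{eq:A}
\limsup_{t\to\infty}\frac{t\,r(t)}{F(t)}\leq1
\end{equation}
and
\begin{equation}\label{eq:B}
\limsup_{t\to\infty}\frac{h(\lambda\,r(t))}{G(t)}\leq1,\quad\text{for all }\lambda>1.
\end{equation}
If these conditions and (CC) hold, then $K$ can be chosen convex.
\end{theorem}

\begin{proof}[Proof sketch]
Necessity follows from Theorem~\ref{thm:ineq}. For sufficiency, we embed finite trees in $\ell^2$ with orthogonal edges. The risk of a tree is governed by its branching per unit of squared edge length, and its entropy by its cumulative branching. Condition \eqref{eq:A} provides trees that attain $r$ at a prescribed scale and exceed neither $h$ nor $r$ elsewhere. Condition \eqref{eq:B} provides trees that attain $h$ in the same way. The set $K$ is a union of such trees. Points of its convex hull are flows on the trees, and under (CC) splitting a flow increases neither entropy nor risk to first order. See Appendix~\ref{app:main}.
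\end{proof}

\noindent
Thus, within (GC), every first-order relation between entropy and risk that holds for all compact sets is a consequence of \eqref{eq:first} and \eqref{eq:second}. In the range (CC), the same is true of every relation that holds for all convex sets.

The trees have the geometry of Derrida's generalized random energy model \cite{derrida}. Each of their levels shows the all-or-nothing behavior of orthogonal signals, studied through mutual information in \cite{nwz}. The power $\eps^{-2}$ behind (CC) is known to be critical for the order of the entropy of convex hulls \cite{ckp}. For our trees, taking the convex hull preserves the leading constants as well.

\section{Polynomial Entropy and Pinsker Constants}\label{sec:pinsker}

Classes of smoothness $k$ in $d$ variables typically have entropy of order $\eps^{-b}$ with $b=d/k$. Fix $b,c>0$, and consider all compact sets such that
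\begin{equation}\label{eq:poly}
H(\eps;K)\sim c\,\eps^{-b},\quad\text{as }\eps\to0.
\end{equation}
Set $P_\sigma(K)\coloneqq R_\sigma(K)/(2c\sigma^2)^{2/(b+2)}$. When $P_\sigma(K)$ converges, we call its limit the normalized Pinsker constant of $K$. Let
\[
P_+\coloneqq\frac{b+2}{b}\left(\frac b2\right)^{\frac2{b+2}},\qquad
P_-\coloneqq\left(\frac b{b+2}\right)^{\frac2{b+2}},\qquad
P_0\coloneqq P_+^{-2/b}.
\]

\begin{theorem}\label{thm:pinsker}
Among compact sets satisfying \eqref{eq:poly}, the following hold.
\begin{enumerate}
\item[(i)] Every set satisfies
\[
P_0\leq\liminf_{\sigma\to0}P_\sigma(K)\quad\text{and}\quad P_-\leq\limsup_{\sigma\to0}P_\sigma(K)\leq P_+,
\]
and each of the three bounds is attained.
\item[(ii)] The normalized Pinsker constants form exactly the interval $[P_-,P_+]$.
\item[(iii)] If $b\geq2$, every point of $[P_-,P_+]$ is the normalized Pinsker constant of a convex set. If $b<2$, there is $\eta_b>0$ such that $\limsup_{\sigma\to0}P_\sigma(K)\leq(1-\eta_b)P_+$ for every convex set.
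\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
All but the last assertion follow by evaluating Theorems~\ref{thm:ineq} and~\ref{thm:main} on powers. If $P_\sigma(K)$ is close to $P_+$, then doubling the sample hardly moves the posterior mean under a least favorable prior. In a convex set this forces a large Gaussian width at a small scale, which Dudley's bound excludes for $b<2$. See Appendix~\ref{app:pinsker}.
\end{proof}

\noindent
For example, let $b=2$. The ellipsoids satisfying \eqref{eq:allard} all have the constant $\sqrt{2/3}$. Convex sets with the same entropy have every constant between $1/\sqrt2$ and $2$, and no other. For $0<b<2$ we do not determine the exact range over convex sets. We also leave open the range over centrally symmetric convex sets, since our examples are not symmetric.

\section{When Metric Entropy Determines Minimax Risk}\label{sec:rigid}

It remains to consider the regimes corresponding to $b=\infty$ and $b=0$ in \cite{allard}. Call $h$ rapidly varying if $h(\lambda D)/h(D)\to0$ as $D\to0$, for every $\lambda>1$.

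\begin{theorem}\label{thm:rapid}
Let $h$ be as in (GC). The compact sets with $h_K\approx h$ all have asymptotically equivalent minimax risks if and only if $h$ is rapidly varying. In that case they satisfy
\[
R_\sigma(K)\sim\inf_{\eps>0}\left\{2\sigma^2H(\eps;K)+\eps^2\right\},\quad\text{as }\sigma\to0.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Under rapid variation the two bounds of Theorem~\ref{thm:ineq} meet. Otherwise they differ along a sequence of noise levels, and Theorem~\ref{thm:main} realizes two different risks. See Appendix~\ref{app:rapid}.
\end{proof}

\noindent
At the other end lie polylogarithmic entropies, which are typical of classes of analytic functions. Here convexity alone is enough to give a formula.

\begin{theorem}\label{thm:slow}
Let $K$ be convex, and suppose that $s\mapsto H(e^{-s};K)$ is regularly varying at infinity with index $a>1$. Then
\[
R_\sigma(K)\sim\frac{a\,\sigma^2H(\sigma;K)}{\ln(1/\sigma)},\quad\text{as }\sigma\to0.
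\]
\end{theorem}

\begin{proof}[Proof sketch]
The lower bound is \eqref{eq:second}, combined with the monotonicity of $t\,r_K(t)$. The upper bound uses least squares, whose risk is controlled by local Gaussian widths as in \cite{chatterjee}. We bound these widths with the sharp constant by comparing volumes of Gaussian images, in the spirit of \cite{mp}. See Appendix~\ref{app:slow}.
\end{proof}

\noindent
For ellipsoids, Theorem~\ref{thm:slow} agrees with items (ii) and (iii) of \cite[Appendix~A]{allard}. Convexity cannot be dropped. By Lemma~\ref{lem:dips}, some compact set with the same entropy has risk $\sim2\sigma^2H(\sigma;K)$, which is larger by a logarithmic factor.

\begin{thebibliography}{99}\small
\bibitem{allard} T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441, 2025.
\bibitem{ab} T. Allard and H. B\"olcskei. Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744, 2026.
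\bibitem{av} R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Mach. Learn.} 63, 2006.
\bibitem{bgt} N. H. Bingham, C. M. Goldie, and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{bg} H. Br\"onnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.} 14, 1995.
\bibitem{ckp} B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60, 1999.
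\bibitem{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem{derrida} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 1985.
\bibitem{donoho} D. L. Donoho. Counting bits with Kolmogorov and Shannon. Technical report, Stanford University, 2000.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{ho} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.} 25, 1997.
\bibitem{hw} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
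\bibitem{kemperman} J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math.}, 1974.
\bibitem{kneser} H. Kneser. Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris} 234, 1952.
\bibitem{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} 2, 2019.
\bibitem{mp} V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. \emph{Ann. Probab.} 15, 1987.
\bibitem{mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{neykov} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
\bibitem{nwz} J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}, 2020.
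\bibitem{pz} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 1980.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yb} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\end{thebibliography}

\appendix

\section{Typical Asymptotics}\label{app:table}

Under \eqref{eq:poly}, formula \eqref{eq:allard} gives ellipsoids the constant
$P_{\mathrm{ell}}=\frac{b+2}{b}\big(\frac{b^2}{2(b+1)(b+2)}\big)^{2/(b+2)}$.
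The table compares it with the constants of Theorem~\ref{thm:pinsker}.
\[
\begin{array}{c|cccc}
b&P_0&P_-&P_{\mathrm{ell}}&P_+\\\hline
1&0.280&0.481&0.572&1.890\\
2&0.500&0.707&0.816&2.000\\
4&0.727&0.874&0.965&1.890
\end{array}
\]
For $c,\alpha>0$ and $a>1$, Theorems~\ref{thm:rapid} and~\ref{thm:slow} give the implications
\begin{alignat*}{3}
\ln H(\eps;K)&\sim c\,\eps^{-\alpha}&&\ \Longrightarrow\ R_\sigma(K)\sim\big(c/\ln(\sigma^{-2})\big)^{2/\alpha}&&\quad\text{for all compact }K,\\
H(\eps;K)&\sim c\ln^a(1/\eps)&&\ \Longrightarrow\ R_\sigma(K)\sim a\,c\,\sigma^2\ln^{a-1}(1/\sigma)&&\quad\text{for all convex }K.
\end{alignat*}

\section{Proofs of Main Results}\label{app:proofs}

We write $\Law_{x,t}$ for the law of the observation at precision $t$, so that $\KL(\Law_{x,t}\|\Law_{x',t})=t\|x-x'\|^2$. For a finitely supported prior $\pi$, let $m_\pi(t)$ be the Bayes risk and $I_\pi(t)$ the mutual information between parameter and observation. We use the standard facts (F1)--(F3) of Appendix~\ref{app:facts}. When the parameters lie in a finite-dimensional subspace, we work in that subspace, as sufficiency allows. Finally, $F_K$ denotes the function $F$ of \eqref{eq:FG} built from $h_K$.

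\subsection{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

\paragraph{Proof of \eqref{eq:first}.}
Let $Q$ be the uniform mixture of the laws $\Law_{z,t}$ over the centers $z$ of a minimal $\sqrt D$-covering. Then $\KL(\Law_{x,t}\|Q)\leq h_K(D)+tD$ for every $x\in K$. Mutual information is at most the average divergence to any fixed law. Hence, by (F2),
\begin{equation}\label{eq:info}
t\,m_\pi(t)\leq\int_0^tm_\pi(u)\,du=I_\pi(t)\leq F_K(t)
\end{equation}
for every finitely supported prior on $K$. Now apply (F1).

\paragraph{A fractional covering.}
Put $\kappa=\lambda^{1/5}$, $\rho^2=\kappa\,r_K(t)$, and $J=\int_0^t\min\{D,r_K(u)\}\,du$. Let $S$ be a finite subset of $K$ contained in a ball of radius $\sqrt D$. Every prior on $S$ has $m_\pi\leq\min\{D,r_K\}$, and so $I_\pi(\kappa t)\leq\kappa J$. By (F3) there is a law $Q$ with
\[
\KL(\Law_{x,\kappa t}\|Q)\leq\kappa J,\quad\text{for all }x\in S.
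\]
Take an estimator $\hat x$ whose risk on $S$ at precision $t$ is at most $\sqrt\kappa\,r_K(t)$. By Markov's inequality, the set $E_x=\{y:\|\hat x(y)-x\|\leq\rho\}$ satisfies $\Law_{x,t}(E_x)\geq1-\kappa^{-1/2}$.

Borell's reverse hypercontractive inequality \cite{borell} implies that, for independent standard Gaussian vectors $\xi,\xi'$, a measurable set $E$, and $0<\varrho<1$,
\[
\E\ln\Pr\big(\varrho\,\xi+\sqrt{1-\varrho^2}\,\xi'\in E\,\big|\,\xi\big)\geq\frac{\ln\Pr(\xi\in E)}{1-\varrho^2}.
\]
Let $\sigma^2=1/(2t)$ and $g_x(y)=\Pr(y+\sigma\sqrt{1-1/\kappa}\,\xi'\in E_x)$. The choice $\varrho^2=1/\kappa$ and $E=(E_x-x)/\sigma$ gives $\int\ln g_x\,d\Law_{x,\kappa t}\geq-C_\kappa$. By the variational formula for relative entropy,
\[
\ln\int g_x\,dQ\geq\int\ln g_x\,d\Law_{x,\kappa t}-\KL(\Law_{x,\kappa t}\|Q)\geq-\kappa J-C_\kappa.
\]
Let $\nu$ be the law of $\hat x(y+\sigma\sqrt{1-1/\kappa}\,\xi')$, where $y\sim Q$ is independent of $\xi'$. This law does not depend on $x$, and $\int g_x\,dQ=\nu(B(x,\rho))$. Thus $\nu(B(x,\rho))\geq e^{-\kappa J-C_\kappa}$ for all $x\in S$.

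\paragraph{Proof of \eqref{eq:second}.}
Lemma~\ref{lem:round} now gives $H(\kappa\rho;S)\leq\kappa^2J+C_\kappa$. Cover $K$ by $e^{h_K(D)}$ balls of radius $\sqrt D$. In the intersection of $K$ with each ball, take for $S$ a finite $(\kappa^2-\kappa)\rho$-net. We obtain $H(\kappa^2\rho;K)\leq h_K(D)+\kappa^2J+C_\kappa$. Since $(\kappa^2\rho)^2=\lambda\,r_K(t)$, this proves \eqref{eq:second}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Necessity.}
Suppose that $h_K\approx h$ and $r_K\approx r$, and fix $\lambda>1$. There is a constant $C$ such that, for all $t,D>0$,
\begin{equation}\label{eq:transfer}
h_K(\lambda D)\leq\lambda h(D)+C,\qquad
\int_0^{\lambda t}\min\{\lambda D,r_K\}\leq\lambda^2\int_0^t\min\{D,r\}+C.
\end{equation}
The first inequality gives $F_K\leq\lambda F+C$. The roles of $h$ and $h_K$ can be exchanged, and $F\to\infty$. Hence
\begin{equation}\label{eq:FK}
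h_K\approx h\quad\text{implies}\quad F_K\sim F.
\end{equation}
For large $t$, inequality \eqref{eq:first} gives $t\,r(t)\leq\lambda t\,r_K(t/\lambda)\leq\lambda^2F_K(t)$. This proves \eqref{eq:A}. Inequality \eqref{eq:second} at $(\lambda t,\lambda D)$ and \eqref{eq:transfer} give
\[
h(\lambda^3r(t))\leq\lambda h_K(\lambda^2r(t))\leq\lambda h_K(\lambda r_K(\lambda t))\leq\lambda^4G(t)+C.
\]
The left-hand side tends to infinity. As $h$ is non-increasing and $\lambda>1$ is arbitrary, \eqref{eq:B} follows.

\paragraph{Preparation for sufficiency.}
Assume \eqref{eq:A} and \eqref{eq:B}. Until the last step of the proof, $\lambda>1$ is fixed, and constants may depend on $\lambda$, $h$, and $r$ only. For large integers $j$, put
\[
D_j\coloneqq\lambda^{-j},\qquad\tau_j\coloneqq\lambda^{-1/2}\sup\{t:r(t)\geq\lambda^3D_j\}.
\]
The sequence $\tau_j$ is non-decreasing, tends to infinity, and satisfies
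\begin{equation}\label{eq:tau}
r(\tau_j)\geq\lambda^3D_j>r(\lambda\tau_j).
\end{equation}
By (GC) and the second inequality, $\tau_jD_j\to\infty$. In particular $\tau_j\geq\lambda^j$ for large $j$.

Consider a finite rooted tree whose nodes other than the root lie on levels $i,\dots,k$. The root has $N_i\geq1$ children, and for $i<j\leq k$ every node on level $j-1$ has $N_j\geq1$ children. Let $V_j$ be the set of nodes on level $j$, and let $|v|$ be the level of $v$. Write $u\preceq v$ if $u$ equals $v$ or is an ancestor of $v$ other than the root. Set
\[
a_j\coloneqq D_j-D_{j+1}\quad(i\leq j<k),\qquad a_k\coloneqq D_k.
\]
Then $\sum_{l=j}^ka_l=D_j$ and $(1-1/\lambda)D_j\leq a_j\leq D_j$. Give each node its own coordinate vector $e_v$, and identify the tree with the set
\[
T\coloneqq\Big\{\sum_{u\preceq v}\sqrt{a_{|u|}}\,e_u:v\in V_k\Big\}.
\]
Its points have squared norm $D_i$, which we call the size of $T$.

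For $w\in[0,1]$, a point $x\in w\conv T$ has coordinates $x_v=f(v)\sqrt{a_{|v|}}$, where $f$ is a flow of mass $w$. This means that $f\geq0$, that its value at an inner node is the sum of its values at the children, and that it sums to $w$ on each level. Consequently,
\begin{equation}\label{eq:flow}
\sum_{v\in\mathcal A}f(v)\leq w\ \text{ for every antichain }\mathcal A,\qquad\sum_{u\succeq v}x_u^2\leq f(v)^2D_{|v|}.
\end{equation}
The \emph{allowed} points are the origin, with mass $0$, and the points of $T$, with mass $1$. If (CC) holds, all points of $w\conv T$ with $w\in[0,1]$ are also allowed. The tree is \emph{admissible} if
\begin{equation}\label{eq:adm}
\ln N_j\leq\lambda^{-4}\tau_ja_j\quad\text{and}\quad\ln|V_j|\leq\lambda^{-1}h(\lambda D_j),\quad\text{for }i\leq j\leq k.
\end{equation}

\begin{lemma}\label{lem:tree}
There is $i_\lambda$ such that every admissible tree with $i\geq i_\lambda$ has the following properties.
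\begin{enumerate}
\item[(a)] For each $t>0$, some estimator using only the coordinates of the tree has risk at most $w\,r(t)+1/t$ at every allowed point, where $w$ is the mass of the point.
\item[(b)] For each $D>0$, there is a countable family of centers $z$ with lengths $L_z\geq0$ and $\sum_ze^{-L_z}\leq2$, such that every allowed point $x$ of mass $w$ has a center with $\|x-z\|^2\leq wD$ and $L_z\leq w\,h(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
Let $\sigma^2=1/(2t)$ and $s_j=\sqrt{2\tau_ja_j}$. A node $v$ \emph{passes} if its observation satisfies $y_v>\sigma s_{|v|}/\lambda$. It is \emph{kept} if all $u\preceq v$ pass. Put $\hat x_v=y_v$ for kept nodes and $\hat x_v=0$ otherwise. The loss is
\begin{equation}\label{eq:loss}
\sum_{v\text{ not kept}}x_v^2+\sigma^2\sum_{v\text{ kept}}\xi_v^2.
\end{equation}
We have $x_v/\sigma=\phi(v)s_{|v|}$, where $\phi(v)=f(v)\sqrt{t/\tau_{|v|}}$ is non-increasing along every path from the root. Call $v$ \emph{strong} if $\phi(v)\geq1$ and \emph{weak} otherwise. Call $v$ \emph{active} if $\phi(v)\geq\delta\coloneqq\lambda^{-1}-\lambda^{-3/2}$. Let $A$ be the number of active nodes.

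A node that is not kept lies in the subtree of a minimal weak node, or in the subtree of a strong node that does not pass. A weak node $v$ on level $j$ satisfies
\[
f(v)D_j\leq\lambda^{-3}r(t).
\]
This is trivial if $f(v)=0$, and it follows from \eqref{eq:tau} if $t\leq\tau_j$. In the remaining case $0<f(v)<\sqrt{\tau_j/t}<1$, so (CC) is in force and $\lambda^3f(v)D_j\leq\sqrt{\tau_j/t}\,r(\tau_j)\leq r(t)$. By \eqref{eq:flow}, the subtrees of the minimal weak nodes therefore contribute at most $\lambda^{-3}w\,r(t)$ to the first sum in \eqref{eq:loss}.

A strong node with $\mu=x_v/\sigma$ fails to pass with probability at most $\exp(-(1-1/\lambda)^2\mu^2/2)$. By \eqref{eq:flow}, its subtree has squared norm at most $\sigma^2\mu^2/(1-1/\lambda)$. The product of these bounds is at most $C\sigma^2$. Strong nodes are active, so their expected contribution is at most $C\sigma^2A$.

We turn to the second sum. An inactive node on level $j$ passes only if $\xi_v>\lambda^{-3/2}s_j$. If $i_\lambda$ is large, then $\tau_ja_j$ is large, and \eqref{eq:adm} gives
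\[
\E\big[(1+\xi_v^2)\mathbf 1\{\xi_v>\lambda^{-3/2}s_j\}\big]\leq Cs_j\,e^{-\lambda^{-3}\tau_ja_j}\leq\frac1{2N_j}.
\]
Assign each inactive node to its last active ancestor, or to the root if it has none. By independence, the nodes assigned to a given node and lying $l$ levels below it contribute at most $2^{-l}$ to $\E\sum_{v\text{ kept}}\xi_v^2$. Each active node itself contributes at most $1$. This expectation is thus at most $2A+1$, and the risk is at most
\[
\lambda^{-3}w\,r(t)+(1+CA)/t.
\]

It remains to show that $CA\leq(1-\lambda^{-3})\,w\,t\,r(t)$ if $i_\lambda$ is large. Level $j$ contains an active node only if $\tau_j\leq t/\delta^2$. We may therefore assume that $t\geq\delta^2\tau_i$, which is large. Without (CC), the flow is a path or zero, and $\tau_j\geq\lambda^j$ gives $A\leq Cw\ln t$. The claim then follows from (GC).

Under (CC), level $j$ has at most $w\delta^{-1}\sqrt{t/\tau_j}$ active nodes. If $\tau_j\leq t/\delta^2$, then \eqref{eq:tau} and (CC) give
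\[
\lambda^{-7/2}r(1)\leq\sqrt{\tau_j}\,D_j\leq\sqrt{\tau_j}\,r(\tau_j)\leq\delta^{-1}\sqrt t\,r(t).
\]
Hence $\sqrt{t/\tau_j}=\sqrt t\,D_j\,(\sqrt{\tau_j}D_j)/(\sqrt{\tau_j}D_j)^2\leq CD_j\,t\,r(t)$. Summing over $j\geq i$ gives $A\leq CD_i\,w\,t\,r(t)$, and the claim follows since $D_i$ is small.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose first that (CC) fails. Take the origin as a center of length $0$, which suffices if $D\geq D_i$. Otherwise, let $j$ be the last level with $D_j>D$. Add the $|V_j|$ truncations of the points of $T$ after level $j$, each with length $\ln|V_j|\leq h(D)$. These centers have the required properties.

Now suppose that (CC) holds. A center is specified by a set $S$ of nodes, closed under taking ancestors, and by integers $n_v\geq0$ for $v\in S$. Its coordinates are $z_v=Dn_v\sqrt{a_{|v|}}$ on $S$ and zero elsewhere. Let $\partial S$ be the antichain of nodes of $S$ with no child in $S$, and define
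\[
L_z\coloneqq\sum_{v\in\partial S}\big(\ln|V_{|v|}|+|v|\big)+\sum_{v\in S}2\ln(2+n_v).
\]
The set $\partial S$ determines $S$, and $\sum_{n\geq0}(2+n)^{-2}<1$. Therefore
\[
\sum_ze^{-L_z}\leq\prod_v\Big(1+\frac{e^{-|v|}}{|V_{|v|}|}\Big)\leq\exp\Big(\sum_{j\geq1}e^{-j}\Big)<2.
\]

Given a flow $f$ of mass $w$, put $q_v=\lambda f(v)D_{|v|}/D$, so that $\sum_{v\in V_j}q_v=\lambda wD_j/D$. Choose $S=\{v:q_v>1\}$ and $n_v=\lfloor f(v)/D\rfloor$. By \eqref{eq:flow}, applied to the minimal nodes outside $S$, the squared error outside $S$ is at most $wD/\lambda$. On $S$ it is at most
\[
D^2\sum_{v\in S}D_{|v|}\,q_v\leq\lambda wD\sum_{j\geq i}D_j^2\leq(1-1/\lambda)wD,
\]
if $i_\lambda$ is large. Thus $\|x-z\|^2\leq wD$.

Let $v\in S$ be on level $j$. Then $\lambda D_j>D/f(v)$, so \eqref{eq:adm} and (CC) give
\[
\ln|V_j|\leq\lambda^{-1}h(D/f(v))\leq\lambda^{-1}f(v)h(D).
\]
Also $n_v\leq\lambda^jq_v$, so that $j+2\ln(2+n_v)\leq Cjq_v$. Using \eqref{eq:flow} for $\partial S$, we get
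\[
L_z\leq\lambda^{-1}w\,h(D)+\frac{Cw}{D}\sum_{j\geq i}jD_j.
\]
If $S$ is empty, then $L_z=0$. Otherwise $D<\lambda D_i$, and (CC) bounds $D\,h(D)$ below by a positive constant. Hence $L_z\leq w\,h(D)$ if $i_\lambda$ is large.
\end{proof}

\paragraph{Trees that attain the risk.}
Fix an integer $d\geq1$ with $\lambda^{1-d}\leq\lambda^2-1$. For each large $i$, take
\[
k=i+d,\qquad N_j=\lfloor\exp(\lambda^{-4}\tau_ia_j)\rfloor.
\]
The first condition in \eqref{eq:adm} holds because $\tau_i\leq\tau_j$. By \eqref{eq:A} at $t=\tau_i$ and \eqref{eq:tau}, we have $h(D)\geq\tau_i(\lambda^2D_i-D)$ for all $D$. This gives $h(\lambda D_j)\geq\tau_i(D_i-D_{j+1})$ for $j<k$, and $h(\lambda D_k)\geq\tau_iD_i$. In both cases $h(\lambda D_j)\geq\tau_i\sum_{l=i}^ja_l\geq\lambda^4\ln|V_j|$. The tree is therefore admissible.

Let $\pi$ be uniform on this tree. At precision $\tau_i$, descend from the root by always choosing the child with the largest observation. Comparing the observations with $\sqrt{a_j}/\lambda$ shows that the probability of reaching a wrong leaf is at most
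\[
\sum_{j=i}^{i+d}\Big(e^{-(1-1/\lambda)^2\tau_ia_j}+N_j\,e^{-\lambda^{-2}\tau_ia_j}\Big).
\]
This tends to zero as $i\to\infty$. Also $\ln|V_k|\sim\lambda^{-4}\tau_iD_i\to\infty$. By Fano's inequality, $I_\pi(\tau_i)\geq\lambda^{-5}\tau_iD_i$ for large $i$. Put $\gamma=\sqrt{1-\lambda^{-5}}$. Since $m_\pi\leq D_i$, (F2) gives
\[
(1-\gamma^2)\tau_iD_i\leq I_\pi(\tau_i)\leq(1-\gamma)\tau_iD_i+\gamma\tau_i\,m_\pi\big((1-\gamma)\tau_i\big).
\]
Hence $m_\pi((1-\gamma)\tau_i)\geq(1-\gamma)D_i$.

For large $t$, choose $i$ with $\lambda^3D_i\leq r(t)<\lambda^4D_i$. Then $t<\lambda\tau_i$ by \eqref{eq:tau}. Any set $K$ containing all but finitely many of these trees therefore satisfies
\begin{equation}\label{eq:risklower}
r_K\big((1-\gamma)t/\lambda\big)\geq(1-\gamma)\lambda^{-4}r(t),\quad\text{for all large }t.
\end{equation}

\paragraph{Trees that attain the entropy.}
Here we start from the last level $k$ and determine the first level $i$ from it. Put
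\[
g_k=h(\lambda^4D_k),\qquad\beta_l=\ln\lfloor\exp(\lambda^{-4}\tau_la_l)\rfloor,\qquad\Sigma_j=\sum_{l=j+1}^k\beta_l.
\]
Fix $j_0$, independent of $k$, such that $\beta_l\geq\lambda^{-5}\tau_la_l$ for $l>j_0$. For $j_0\leq j<k$ and $0<u<\lambda\tau_k$, we have
\[
\min\{\lambda D_j,r(u)\}\leq\lambda^4\sum_{l=j+1}^ka_l\,\mathbf 1\{u<\lambda\tau_l\}.
\]
Indeed, if $l$ is the first index in the sum with $u<\lambda\tau_l$, the right-hand side equals $\lambda^3D_{l-1}$. This exceeds $\lambda D_j$ if $l=j+1$, and otherwise it exceeds $r(u)$ by \eqref{eq:tau}. For large $k$, \eqref{eq:B} and \eqref{eq:tau} give $g_k\leq h(\lambda r(\lambda\tau_k))\leq\lambda G(\lambda\tau_k)$. Taking $D=\lambda D_j$ in the definition of $G$, we obtain
\begin{equation}\label{eq:budget}
g_k\leq\lambda h(\lambda D_j)+\lambda^{11}\Sigma_j,\quad\text{for }j_0\leq j\leq k,
\end{equation}
the case $j=k$ being immediate.

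Let $E=\lambda^{-12}g_k$. By \eqref{eq:budget}, $\Sigma_{j_0}\geq E$ for large $k$, whereas $\Sigma_k=0$. Choose $i$ with $\Sigma_i<E\leq\Sigma_{i-1}$, and set
\[
N_i=\lfloor e^{E-\Sigma_i}\rfloor,\qquad N_l=e^{\beta_l}\quad(i<l\leq k).
\]
Then $\ln N_j\leq\beta_j$, and $\ln|V_j|\leq E-\Sigma_j\leq\lambda^{-10}h(\lambda D_j)$ by \eqref{eq:budget}. So the tree is admissible. It has $\ln|V_k|\geq E-\ln2$. Inequality \eqref{eq:budget} at $j=i$, together with $\Sigma_i<E$, gives
\begin{equation}\label{eq:top}
g_k\leq Ch(\lambda D_i).
\end{equation}
In particular $i\to\infty$ as $k\to\infty$.

The projections of the points of the tree onto the last level are orthogonal, with squared norm $D_k$. Any $q$ of the points thus have mean squared distance at least $(1-1/q)D_k$ from any center. A ball of squared radius $D_k/\lambda$ therefore contains at most $\lambda/(\lambda-1)$ of them, and $h_T(D_k/\lambda)\geq\lambda^{-13}g_k$ for large $k$.

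For each integer $n$, retain only the tree with the smallest $k$ such that $g_k\in[\lambda^n,\lambda^{n+1})$, if there is one. For small $D$, choose $k'$ with $\lambda^4D_{k'}\leq D<\lambda^5D_{k'}$. There is a retained $k\leq k'$ with $g_k\geq g_{k'}/\lambda\geq h(D)/\lambda$, and $k\to\infty$ as $D\to0$. Any set $K$ containing all but finitely many retained trees therefore satisfies
\begin{equation}\label{eq:entlower}
h_K(\lambda^{-6}D)\geq\lambda^{-14}h(D),\quad\text{for all small }D.
\end{equation}

\paragraph{Assembling the set.}
Let $\mathcal F_\lambda$ consist of the risk trees and the retained entropy trees. Let $n_\lambda(D)$ be the number of its members of size greater than $D$. There is one risk tree for each $i$, and \eqref{eq:top} bounds the number of entropy trees. Thus
\[
n_\lambda(D)\leq C\big(1+\ln_+(1/D)+\ln_+h(\lambda D)\big).
\]
For large $t$ we have $r(t)\geq1/t$, and \eqref{eq:B} gives $h(\lambda r(t))\leq\lambda(h(1)+t)$. By (GC),
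\[
n_\lambda(D)=o(h(D))\quad\text{and}\quad n_\lambda(r(t))=O(\ln t)=o(t\,r(t)).
\]

Now take a sequence $\lambda_p\downarrow1$. Choose $\eta_p\in(0,2^{-p})$ so small that Lemma~\ref{lem:tree} applies to all trees of $\mathcal F_{\lambda_p}$ of size at most $\eta_p$, and that
\[
n_{\lambda_p}(D)\leq2^{-p}h(D)\ \text{ if }D<\eta_p,\qquad n_{\lambda_p}(r(t))\leq2^{-p}\,t\,r(t)\ \text{ if }r(t)<\eta_p.
\]
Remove from $\mathcal F_{\lambda_p}$ the finitely many trees of size greater than $\eta_p$. Place all remaining trees, for all $p$, on disjoint sets of coordinates, and let $n(D)$ count those of size greater than $D$. By dominated convergence in $p$,
\begin{equation}\label{eq:count}
n(D)=o(h(D))\quad\text{and}\quad n(r(t))=o(t\,r(t)).
\end{equation}
Let $K$ be the union of these trees and the origin. Under (CC), take instead the convex set
\[
K=\Big\{\sum_Tx_T:x_T\in w_T\conv T,\ w_T\geq0,\ \sum_Tw_T\leq1\Big\}.
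\]
Both sets are closed, and they are compact because $n(D)$ is finite for every $D>0$. In both cases each point of $K$ is an orthogonal sum of allowed points $x_T$ whose masses satisfy $\sum_Tw_T\leq1$.

Use the estimator of Lemma~\ref{lem:tree}(a) on the trees of size greater than $r(t)$. Estimate by zero on the others, where $\|x_T\|^2\leq w_T\,r(t)$. This gives
\begin{equation}\label{eq:riskupper}
r_K(t)\leq r(t)+n(r(t))/t.
\end{equation}
Likewise, use the centers of Lemma~\ref{lem:tree}(b) on the trees of size greater than $D$, and zero on the others. Each point of $K$ is within squared distance $D$ of a sum of centers of total length at most $h(D)$. There are at most $2^{n(D)}e^{h(D)}$ such sums, so
\begin{equation}\label{eq:entupper}
h_K(D)\leq h(D)+n(D)\ln2.
\end{equation}
By \eqref{eq:count}--\eqref{eq:entupper}, $r_K\leq(1+o(1))r$ and $h_K\leq(1+o(1))h$. The lower bounds \eqref{eq:risklower} and \eqref{eq:entlower} hold for every $\lambda_p$, and $\gamma\to0$ as $\lambda\to1$. Hence $r_K\approx r$ and $h_K\approx h$.

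\subsection{Proof of Theorem~\ref{thm:pinsker}}\label{app:pinsker}

Let $h(D)=cD^{-b/2}$, $\theta=2/(b+2)$, and $\Delta(t)=(c/t)^\theta$. Then $P_\sigma(K)=r_K(t)/\Delta(t)$, and direct calculation gives
\begin{equation}\label{eq:powers}
h(P\Delta(t))=P^{-b/2}\,t\Delta(t),\qquad F(t)=P_+\,t\Delta(t),\qquad\int_0^t\Delta=\frac{t\Delta(t)}{1-\theta}.
\end{equation}
Moreover, $P\geq P_-$ is equivalent to $(1-\theta)P^{-b/2}\leq P$.

\paragraph{The bounds in (i).}
By \eqref{eq:first} and \eqref{eq:FK}, $\limsup P_\sigma(K)\leq P_+$. Inequality \eqref{eq:second} gives $h_K(\lambda r_K(t))\leq\lambda F_K(t)+C_\lambda$. Thus $(\lambda P_\sigma(K))^{-b/2}\leq\lambda P_++o(1)$, and letting $\lambda\downarrow1$ yields $\liminf P_\sigma(K)\geq P_0$. Finally, let $P>\limsup P_\sigma(K)$. Apply \eqref{eq:second} with $D$ so large that $h_K(D)=0$. By \eqref{eq:powers} we get $(\lambda P)^{-b/2}\leq\lambda P/(1-\theta)$ for all $\lambda>1$, so $P\geq P_-$.

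\paragraph{Attainment.}
Let $P\in[P_-,P_+]$ and $r=\min\{1,P\Delta\}$. Then (GC) and \eqref{eq:A} hold. To check \eqref{eq:B}, let $t$ be large. If $D\leq r(t)$, then $h(r(t))\leq h(D)$. Otherwise $D=P\Delta(t_1)$ with $t_1<t$, and \eqref{eq:powers} gives
\[
h(r(t))-h(D)=(1-\theta)P^{-b/2}\int_{t_1}^t\Delta\leq\int_{t_1}^tP\Delta\leq\int_0^t\min\{D,r\}+C,
\]
where $C=\int_0^\infty(P\Delta-r)<\infty$. Hence $h(r(t))\leq G(t)+C$, which implies \eqref{eq:B}. Theorem~\ref{thm:main} provides a set satisfying \eqref{eq:poly} with normalized Pinsker constant $P$. If $b\geq2$, then (CC) holds and the set can be taken convex. This proves (ii), the first part of (iii), and the attainment of $P_-$ and $P_+$.

By \eqref{eq:powers}, $h(P_0\Delta(t))=F(t)$. Also $P_0<1<P_+$, since $P_+=\min_{P>0}(P^{-b/2}+P)$. Lemma~\ref{lem:dips} with $\alpha=P_0/P_+$ shows that the bound $P_0$ is attained.

\paragraph{Convex sets with $b<2$.}
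We use the local width $W$ of Appendix~\ref{app:facts}. By (W3), $W(\eps)^2+\eps^2\leq C_b\,c\,\eps^{2-b}$ for small $\eps$, where $C_b$ depends only on $b$. Let $\eta\in(0,1)$, and suppose that $t\,r_K(t)>(1-\eta)F_K(t)$ for arbitrarily large $t$. For such $t$, choose a finitely supported prior with $t\,m_\pi(t)>(1-\eta)F_K(t)$. By \eqref{eq:info},
\[
m_\pi(t/2)-m_\pi(t)\leq\frac2t\int_0^t\big(m_\pi(u)-m_\pi(t)\big)\,du\leq\frac{2\eta F_K(t)}t\eqqcolon\eps^2.
\]

Let $X\sim\pi$, and let $y_l=X+t^{-1/2}\xi_l$ for $l=1,2$, with independent noises. Each observation has precision $t/2$, and together they have precision $t$. The posterior means $X_1=\E[X|y_1]$ and $X_2=\E[X|y_1,y_2]$ lie in the convex hull of the support of $\pi$, a polytope in $K$. They satisfy $\E\|X_2-X_1\|^2=m_\pi(t/2)-m_\pi(t)\leq\eps^2$. The error $X_2-X$ is orthogonal to functions of the data, and $\xi_2$ is independent of $(X,X_1)$. Therefore
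\[
m_\pi(t)=\E\langle X_2-X,y_2-X\rangle=t^{-1/2}\,\E\langle X_2-X_1,\xi_2\rangle.
\]
Apply (W1) and (W2) at the point $X_1$, conditionally on $y_1$, and then the Cauchy--Schwarz inequality. This gives
\[
t\,m_\pi(t)^2\leq2\big(W(\eps)^2+\eps^2\big)\leq2C_b\,c\,\eps^{2-b}.
\]
Since $F_K(t)/t\sim P_+\Delta(t)$ and $t\Delta^2=c\Delta^{1-b/2}$, it follows that $(1-\eta)^2P_+^2\leq2C_b(2\eta P_+)^{1-b/2}$. This is false for a sufficiently small $\eta=\eta_b$, which completes the proof of (iii).

\subsection{Proof of Theorem~\ref{thm:rapid}}\label{app:rapid}

Suppose that $h$ is rapidly varying and $h_K\approx h$. Then $h_K$ is rapidly varying too. Fix $\lambda>1$. By \eqref{eq:first}, $r_K(t)\to0$, and so \eqref{eq:second} gives
\[
h_K(\lambda^2r_K(t))=o\big(h_K(\lambda r_K(t))\big)=o(F_K(t)).
\]
Taking $D=\lambda^2r_K(t)$ in the definition of $F_K$ yields $(1-o(1))F_K(t)\leq\lambda^2t\,r_K(t)$. Together with \eqref{eq:first}, this proves $r_K(t)\sim F_K(t)/t$, which is the stated formula. By \eqref{eq:FK}, all these risks are equivalent to $F(t)/t$.

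Suppose that $h$ is not rapidly varying. There are $\lambda,L>1$ and $D_n\to0$ with $h(D_n)\leq Lh(\lambda D_n)$. The function $F$ is continuous and unbounded, so for large $n$ there is $t_n$ with $F(t_n)=h(D_n)$, and $t_n\to\infty$. Since $h(D)\to\infty$ as $D\to0$, the infimum of $h(D)+t_nD$ over $D\leq D_n$ is strictly greater than $F(t_n)$. Splitting the remaining range at $\lambda D_n$ gives
\[
F(t_n)\geq\min\{F(t_n)/L+t_nD_n,\ \lambda t_nD_n\}.
\]
Thus $D_n\leq\alpha F(t_n)/t_n$ with $\alpha=\max\{1-1/L,1/\lambda\}<1$, and $h(\alpha F(t_n)/t_n)\leq F(t_n)$. The two sets provided by Lemma~\ref{lem:dips} have inequivalent risks.

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Write $H(\eps)=H(\eps;K)$ and $M(\eps)=aH(\eps)/\ln(1/\eps)$. Then $M(\eps)\to\infty$ and $\ln H(\eps)=o(\ln(1/\eps))$. By the uniform convergence theorem \cite{bgt},
\begin{equation}\label{eq:rv}
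H(\eps')\sim\gamma^aH(\eps)\quad\text{whenever}\quad\ln\eps'/\ln\eps\to\gamma>0.
\end{equation}
In particular $H$ is slowly varying. Karamata's theorem and (W3) give $W(\eps)\leq C\eps\sqrt{H(\eps)}$ for small $\eps$.

\paragraph{A sharp bound on local widths.}
We claim that
\begin{equation}\label{eq:width}
W(\eps)\leq(1+o(1))\,\eps\sqrt{M(\eps)}.
\end{equation}
Fix $\eta>0$, and choose $\gamma>0$ with $(1+\gamma)^a-1<(1+\eta)a\gamma$. Put $\delta=\eps^{1+\gamma}$ and $j=\lceil(1+\eta)M(\eps)\rceil$. Suppose that, for arbitrarily small $\eps$, there is an $\eps$-piece $U=(K'-x)\cap B(0,\eps)$ with $\E Z_U\geq(1+2\eta)\eps\sqrt j$. It suffices to derive a contradiction.

Let $\mathcal Q$ be a maximal subset of $U$ with mutual distances greater than $\delta$. Let $\mathcal P$ be a maximal subset of $K$ with mutual distances greater than $3\eps$. The points $(p+x+q)/2$, for $p\in\mathcal P$ and $q\in\mathcal Q$, lie in $K$ and have mutual distances greater than $\delta/2$. Hence
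\begin{equation}\label{eq:packupper}
\ln|\mathcal Q|\leq H(\delta/4)-H(3\eps)=\big((1+\gamma)^a-1+o(1)\big)H(\eps).
\end{equation}

Let $\Gamma$ be a standard Gaussian matrix mapping the span of $U$ to $\R^j$. The convex set $\Gamma U$ contains the ball about the origin of radius $\varrho=\min_{\|u\|=1}\max_{z\in U}\langle\Gamma z,u\rangle\geq0$. With independent standard Gaussian $g$, $\xi$, and $\xi'$, consider the processes
\[
\langle\Gamma z,u\rangle+\|z\|g\quad\text{and}\quad\langle\xi,z\rangle+\|z\|\langle\xi',u\rangle.
\]
The covariance of the first exceeds that of the second by $(1-\langle u,u'\rangle)(\|z\|\|z'\|-\langle z,z'\rangle)\geq0$, which vanishes if $u=u'$. By Gordon's comparison theorem \cite{gordon}, the expectation of $\min_u\max_z$ is at least as large for the first process as for the second. Thus, for small $\eps$,
\[
\E\varrho\geq\E Z_U-\eps\sqrt j-\eps\geq\eta\eps\sqrt j.
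\]

For $q\in\mathcal Q$, let $\varrho_q=\max\{\|\Gamma(z-q)\|:z\in U\cap B(q,\delta)\}$. The vectors $z-q$ lie in a $\delta$-piece, so Chevet's inequality \cite{vershynin} gives $\E\varrho_q\leq C(W(\delta)+\delta\sqrt j)$. Also $\varrho_q$ is a $\delta$-Lipschitz function of $\Gamma$. Gaussian concentration and $j\leq H(\delta)$ then give $(\E\varrho_q^j)^{1/j}\leq C\delta\sqrt{H(\delta)}$.

The balls $B(\Gamma q,\varrho_q)$ cover $\Gamma U$, so comparing volumes gives $\varrho^j\leq\sum_q\varrho_q^j$. Taking expectations and using Jensen's inequality, we obtain
\[
\ln|\mathcal Q|\geq j\ln\frac{\eta\eps\sqrt j}{C\delta\sqrt{H(\delta)}}=(1+o(1))\,j\gamma\ln(1/\eps)=\big((1+\eta)a\gamma+o(1)\big)H(\eps).
\]
This contradicts \eqref{eq:packupper} and proves \eqref{eq:width}.

\paragraph{The upper bound.}
By (F1), it suffices to bound the risk uniformly over polytopes $K'\subset K$. Let $x\in K'$, and let $\hat x$ be the projection of $x+\sigma\xi$ onto $K'$. Then $\|\hat x-x\|^2\leq\sigma\langle\xi,\hat x-x\rangle$. By (W1) with $\eps=\sigma$, we get $\|\hat x-x\|\leq\max\{\sigma,Z_U\}$. Now (W2) and \eqref{eq:width} give
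\[
R_\sigma(K)\leq2\sigma^2+W(\sigma)^2\leq(1+o(1))\,\sigma^2M(\sigma).
\]

\paragraph{The lower bound.}
We have $R_\sigma(K)/\sigma^2=R_1(K/\sigma)$. By convexity, $K/\sigma$ contains a translate of $K/\sigma'$ when $\sigma<\sigma'$. Hence $t\,r_K(t)$ is non-decreasing. Writing $R=R_\sigma(K)=r_K(t)$, we deduce that $R\geq\sigma^2/C$ for small $\sigma$. With the upper bound, this gives $R=\sigma^{2+o(1)}$.

Fix $\gamma\in(0,1)$, and let $D=\sigma^{2(1-\gamma)}$. Since $r_K(u)\leq tR/u$ for $u\leq t$,
\[
\int_0^t\min\{D,r_K(u)\}\,du\leq tR\big(1+\ln(D/R)\big)=(\gamma+o(1))\,\frac R{\sigma^2}\ln(1/\sigma).
\]
Inserting this and \eqref{eq:rv} in \eqref{eq:second} yields
\[
\big(1-(1-\gamma)^a-o(1)\big)H(\sigma)\leq\lambda(\gamma+o(1))\,\frac R{\sigma^2}\ln(1/\sigma).
\]
Let $\sigma\to0$, and then $\gamma\to0$ and $\lambda\to1$. We obtain $R\geq(1-o(1))\sigma^2M(\sigma)$.

\section{Auxiliary Results}\label{app:aux}

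\subsection{Bayes Risks and Local Gaussian Widths}\label{app:facts}

The following facts are standard.
\begin{enumerate}
\item[(F1)] We have $r_K(t)=\sup_\pi m_\pi(t)$, the supremum being over finitely supported priors on $K$. Indeed, the estimators with values in a fixed ball containing $K$ form a weakly compact convex subset of $L^2(\Law_{0,t};\ell^2)$. The risk at each point is convex and lower semicontinuous on this set, so Kneser's minimax theorem \cite{kneser} applies.
\item[(F2)] The function $m_\pi$ is non-increasing, and $I_\pi(t)=\int_0^tm_\pi(u)\,du$ \cite{gsv}.
\item[(F3)] If $\pi$ maximizes $I_\pi(t)$ among priors on a finite set $S$, then $Q=\sum_x\pi(x)\Law_{x,t}$ satisfies $\KL(\Law_{x,t}\|Q)\leq I_\pi(t)$ for all $x\in S$ \cite{kemperman}.
\end{enumerate}

Now let $K$ be convex. An $\eps$-piece is a set $U=(K'-x)\cap B(0,\eps)$, where $K'\subset K$ is the convex hull of finitely many points and $x\in K'$. Put $Z_U=\max_{z\in U}\langle\xi,z\rangle\geq0$, and let $W(\eps)$ be the supremum of $\E Z_U$ over all $\eps$-pieces. Convexity, the Gaussian Poincar\'e inequality, and Dudley's entropy bound (for which see \cite{vershynin}) give, respectively:
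\begin{enumerate}
\item[(W1)] $\langle\xi,x'-x\rangle\leq Z_U\max\{1,\|x'-x\|/\eps\}$ for all $x'\in K'$;
\item[(W2)] $\E Z_U^2\leq W(\eps)^2+\eps^2$;
\item[(W3)] $W(\eps)\leq C\int_0^\eps\sqrt{H(u;K)}\,du$, with an absolute constant $C$.
\end{enumerate}

\subsection{From Fractional Coverings to Coverings}

Rounding a fractional covering by the $\eps$-net theorem is standard \cite{bg}, but its cost depends on the dimension. We remove this dependence by a random projection, as is done for large-margin classifiers in \cite{av}.

\begin{lemma}\label{lem:round}
Let $\kappa>1$, $\rho>0$, $p\in(0,1]$, and $S\subset\R^n$. Suppose that a probability measure $\nu$ satisfies $\nu(B(x,\rho))\geq p$ for all $x\in S$. Then $S$ is covered by at most $C_\kappa\,p^{-1}\ln^2(e/p)$ balls of radius $\kappa\rho$, where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $k=\lceil L\ln(e/p)\rceil$, with $L$ to be chosen, and let $\Gamma$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. Call a vector $v$ distorted if $\|\Gamma v\|$ lies outside $[\kappa^{-1/2}\|v\|,\kappa^{1/2}\|v\|]$. For fixed $v$, this has probability at most $2e^{-c_\kappa k}$, with $c_\kappa>0$.

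Balls in $\R^k$ have VC dimension $k+1$. By the $\eps$-net theorem \cite{hw,behw}, there is an absolute constant $C$ with the following property. With probability at least $3/4$, a sample of $N=\lceil Ckp^{-1}\ln(e/p)\rceil$ independent points from any law on $\R^k$ meets every ball of mass at least $p/2$. Choose $L$, depending only on $\kappa$, so large that $(2N+4)e^{-c_\kappa k}\leq1/2$ for all $p\in(0,1]$.

Draw $z_1,\dots,z_N$ independently from $\nu$. By Fubini's theorem, we can fix a realization such that, with probability at least $3/4$ over $\Gamma$, the points $\Gamma z_l$ meet every ball that has mass at least $p/2$ under the image of $\nu$ by $\Gamma$.

Let $x\in S$. The probability that some $z_l-x$ is distorted is at most $2Ne^{-c_\kappa k}$. By Markov's inequality, the probability that $z-x$ is distorted on more than half of the $\nu$-mass of $B(x,\rho)$ is at most $4e^{-c_\kappa k}$. Some $\Gamma$ therefore avoids both events and has the property of the preceding paragraph. For this $\Gamma$, the ball $B(\Gamma x,\sqrt\kappa\,\rho)$ has image mass at least $p/2$, so it contains some $\Gamma z_l$. Since $z_l-x$ is not distorted, $\|z_l-x\|\leq\kappa\rho$.
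\end{proof}

\subsection{Large and Small Risks for a Given Entropy}

\begin{lemma}\label{lem:dips}
Let $h$ be as in (GC). There is a compact set $K$ with $h_K\approx h$ and $r_K(t)\sim F(t)/t$. Suppose in addition that $\alpha\in(0,1)$ and $t_n\to\infty$ satisfy $h(\alpha F(t_n)/t_n)\leq F(t_n)$. Then there is also a compact set $K$ with $h_K\approx h$ and $\liminf_{t\to\infty}t\,r_K(t)/F(t)\leq\alpha$.
\end{lemma}

\begin{proof}
The function $F$ is non-negative, non-decreasing, and concave. It satisfies $F(t)/t\to0$ and $F(t)\geq\min\{h(t^{-1/2}),\sqrt t\}$. Hence $r_+(t)=\min\{1,F(t)/t\}$ is continuous, the pair $(h,r_+)$ satisfies (GC) and \eqref{eq:A}, and $r_+(\lambda t)\geq r_+(t)/\lambda$ for $\lambda>1$. The infimum defining $F(t)$ may be restricted to $D\leq\lambda F(t)/t$, so $h(\lambda F(t)/t)\leq F(t)$.

For any non-increasing $r$, we have $G(t)=F(t)$ at each $t$ where $t\,r(t)=F(t)$. Indeed, $G\leq F$ always, and the integral in \eqref{eq:FG} equals $tD$ if $D\leq r(t)$ and is at least $t\,r(t)$ otherwise. It follows that $(h,r_+)$ satisfies \eqref{eq:B}. Theorem~\ref{thm:main} gives a set with $r_K\approx r_+$, and hence $r_K\sim r_+$.

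For the second set, choose $t_n'>t_n$ with $r_+(t_n')=\alpha r_+(t_n)$. Passing to a subsequence, assume that $r_+(t_1)<1$ and $t_n'<t_{n+1}$. Let $r=\alpha r_+(t_n)$ on $(t_n,t_n']$, and $r=r_+$ elsewhere. Then $r$ is non-increasing and $\alpha r_+\leq r\leq r_+$, so (GC) and \eqref{eq:A} hold. For large $t$ outside the intervals, $h(\lambda r(t))\leq F(t)=G(t)$ as before. For $t\in(t_n,t_n']$,
\[
h(r(t))\leq F(t_n)=G(t_n)\leq G(t).
\]
Thus \eqref{eq:B} holds. The set given by Theorem~\ref{thm:main} satisfies, for every $\lambda>1$ and large $n$,
\[
r_K(\lambda^2t_n)\leq\lambda\,r(\lambda t_n)\leq\lambda\alpha\,r_+(t_n)\leq\lambda^3\alpha\,r_+(\lambda^2t_n).
\]
Letting $\lambda\downarrow1$ completes the proof.
\end{proof}

\end{document}
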